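# A short proof of the limit process for the gap between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kulikov and Lopuhaä proved that, for a sample from a smooth decreasing density on $[0,1]$ with nonvanishing derivative, the locally rescaled gap between the empirical distribution function and its least concave majorant converges to the corresponding gap for Brownian motion minus a parabola. We give a short proof from the classical Donsker theorem and the second-moment maximal inequality for martingales. It needs no strong approximation and no exponential bound. It applies at every interior point where a nonincreasing density on $[0,1]$ has a strictly negative derivative.

## 1 Introduction

Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ with a nonincreasing density $f$ on $[0,1]$ and distribution function $F$. Write $\mathrm{CM}_Ih$ for the least concave majorant of a function $h$ on an interval $I$, and $\mathrm D_Ih=\mathrm{CM}_Ih-h$ for the gap between the two. Our subject is the process

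$$A_n=n^{2/3}\,\mathrm D_{[0,1]}F_n. \tag{1.1}$$

KIEFER AND WOLFOWITZ (1976) bounded its supremum, and WANG (1994) found its limit law at a single point. That law is expressed through a standard two-sided Brownian motion $W$ with $W(0)=0$, and the processes

$$Z(s)=W(s)-s^2,\qquad \zeta=\mathrm D_{\mathbb R}Z. \tag{1.2}$$

KULIKOV AND LOPUHAÄ (2006) showed that $A_n$, rescaled around a point $t\in(0,1)$, converges to $\zeta$ as a process, provided that $f'$ is continuous and bounded away from zero on $[0,1]$. We prove their theorem again, assuming only that $f'(t)$ exists and is negative.

The difficulty is that the majorant near $t$ may depend on observations far from $t$. Kulikov and Lopuhaä deal with this through the slope of the majorant, using the exponential bounds for its inverse from GROENEBOOM, HOOGHIEMSTRA AND LOPUHAÄ (1999). They also need the Hungarian embedding and three lemmas on Brownian motion with drift. LOPUHAÄ AND MUSTA (2018) carry that proof over to other models. The theorem can also be deduced from Section 2 of SEN, BANERJEE AND WOODROOFE (2010). They too use the embedding, and they localize twice: first to a fixed neighbourhood of $t$, and then to a shrinking one, as in Example 6.5 of KIM AND POLLARD (1990). ANEVSKI AND HÖSSJER (2006) obtain the limit at a single point without strong approximation, from a general scheme whose convergence and tail conditions must then be verified.

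The proof below uses one elementary fact twice: given how many observations fall in an interval, these form a sample from the conditional distribution. In a shrinking window around $t$, this fact lets us apply the ordinary Donsker theorem. The resulting Brownian bridge is enough, because the gap ignores affine functions. Outside the window, the same fact provides a martingale, and concavity of $F$ then reduces the whole localization to the variances of four binomial variables. No consistency result, rate of convergence or decomposition into shells is required. We do not recover the exponential localization bounds of Kulikov and Lopuhaä, which the theorem does not need.

The simplification lies in these two short arguments, and their ingredients have earlier sources. Truncation to a window, justified by martingale methods, goes back to PRAKASA RAO (1969). Comparing a long chord with a line through an intermediate point appears in the proof of Lemma 2.1 of DUROT AND LOPUHAÄ (2014), which follows DUROT AND TOCQUET (2003). It is well known that Brownian motion and its bridge have the same gap; see for instance BALABDAOUI AND PITMAN (2011). Two further attributions are made from memory: Prakasa Rao already used such an intermediate line, and the classical martingale of Lemma 3.2 is the one behind the bounds of Groeneboom, Hooghiemstra and Lopuhaä.

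Section 2 contains the geometry and Section 3 the two probabilistic lemmas. The theorem is stated and proved in Section 4.

## 2 Chords and concave majorants

Let $h$ be a real function with a finite concave majorant on an interval $I$. Then $[\mathrm{CM}_Ih](s)$ is the supremum of the heights at $s$ of the chords of $h$:

$$[\mathrm{CM}_Ih](s)=\sup\bigl\{\lambda h(u)+(1-\lambda)h(v):\ u,v\in I,\ \lambda\in[0,1],\ \lambda u+(1-\lambda)v=s\bigr\}; \tag{2.1}$$

see Corollary 17.1.5 in ROCKAFELLAR (1970). For $\delta>0$, call $x\in I$ a *$\delta$-peak* of $h$ on $I$ if some line through $(x,h(x))$ lies on or above the graph of $h$ at all $y\in I$ with $|y-x|\ge\delta$.

**Lemma 2.1** *Let $g$ and $h$ have finite concave majorants on $I$.*

1. *If $l$ is affine, then $\mathrm D_I(h+l)=\mathrm D_Ih$. If $a,b>0$, then the gap of $s\mapsto bh(t+as)$ on $(I-t)/a$ is $s\mapsto b[\mathrm D_Ih](t+as)$.*
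2. *$\sup_I|\mathrm D_Ig-\mathrm D_Ih|\le 2\sup_I|g-h|$.*
3. *If $J=[t-3\delta,t+3\delta]\subset I$, and both points $t\pm2\delta$ are $\delta$-peaks of $h$ on $I$, then $\mathrm D_Ih=\mathrm D_Jh$ on $[t-\delta,t+\delta]$.*

**Proof:** Properties 1 and 2 are immediate from (2.1). For property 3, let $|s-t|\le\delta$ and consider a chord with ends at $u\le s\le v$. Suppose that $v>t+3\delta$, and put $x=t+2\delta$. Both $u$ and $v$ are at distance at least $\delta$ from $x$, so both ends of the chord lie on or below the line that makes $x$ a peak. The chord therefore passes on or below $(x,h(x))$, and replacing $v$ by $x$ does not lower it at $s$. In the same way, an end $u<t-3\delta$ can be replaced by $t-2\delta$. Hence the chords with both ends in $J$ already give the supremum in (2.1). ■

## 3 Brownian approximation and localization

Convergence in distribution is understood as in POLLARD (1984). Spaces of cadlag functions carry the topology of uniform convergence on compact sets and the projection $\sigma$-field. We use Donsker's theorem in its classical form: as $m\to\infty$, the empirical process of $m$ independent uniform variables converges in distribution in $D[0,1]$ to a Brownian bridge $B$.

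Fix $t\in(0,1)$ and assume that

(A$_t$) $\quad f$ is differentiable at $t$, and $f'(t)<0$.

Since $f\ge0$, this forces $f(t)>0$. Put $a=c_2(t)n^{-1/3}$ and $b=c_1(t)n^{2/3}$, where

$$c_1(t)=\left(\frac{|f'(t)|}{2f(t)^2}\right)^{1/3},\qquad c_2(t)=\left(\frac{4f(t)}{f'(t)^2}\right)^{1/3}. \tag{3.1}$$

These constants are chosen so that

$$ab^2f(t)=n,\qquad a^2b\,|f'(t)|=2. \tag{3.2}$$

Define $H_n(s)=bF_n(t+as)$. On bounded intervals, and up to affine functions, this process converges to $Z$.

**Lemma 3.1** *Assume (A$_t$) and let $r>0$. There are random affine functions $L_n$ and $L$ such that $H_n-L_n$ converges in distribution to $Z-L$ in $D[-r,r]$.*

**Proof:** Take $n$ so large that the window $(t-ar,t+ar]$ lies in $(0,1)$ and $f$ is positive on it. Let $p$ be its probability and $N$ the number of observations in it, and put

$$\phi_n(s)=\frac{F(t+as)-F(t-ar)}{p},\qquad |s|\le r.$$

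Continuity of $f$ at $t$ gives $p\sim2raf(t)$, and $\phi_n(s)\to\phi(s)=(s+r)/(2r)$ uniformly. Since $np\to\infty$, we have $N/(np)\to1$ in probability. By (3.2), also $b^2N/n^2\to2r$ in probability.

Given $N$, the values $\phi_n((X_i-t)/a)$ for the observations in the window form a uniform sample of size $N$. Let $E_n$ be its empirical process, with $E_n=0$ if $N=0$. Counting observations, we get

$$H_n(s)-H_n(-r)=\frac{N}{np}\,b\bigl\{F(t+as)-F(t-ar)\bigr\}+\frac{b\sqrt N}{n}\,E_n(\phi_n(s)). \tag{3.3}$$

By (A$_t$) and (3.2), $bF(t+as)=bF(t)+abf(t)s-s^2+o(1)$ uniformly on $[-r,r]$. So the first term on the right of (3.3) is a random affine function plus $-s^2+o_p(1)$, uniformly in $s$.

Because $N\to\infty$ in probability, conditioning on $N$ and applying Donsker's theorem shows that $E_n$ converges in distribution to $B$. The map $(c,h,\psi)\mapsto c\,(h\circ\psi)$ is continuous for the uniform metrics wherever $h$ is continuous. Hence the second term converges in distribution to $\sqrt{2r}\,B\circ\phi$. This Brownian bridge on $[-r,r]$ has the law of $W-L$, where $L$ is the affine function that agrees with $W$ at $\pm r$. ■

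The next lemma supplies the peaks. It holds for every $n$ and does not need (A$_t$). For $x\in(0,1)$ and $y\in[0,1]$, write

$$p_x(y)=|F(y)-F(x)|,\qquad \Delta_x(y)=F(x)+f(x)(y-x)-F(y)\ge0.$$

**Lemma 3.2** *Let $\delta>0$ and $[x-\delta,x+\delta]\subset[0,1]$, and suppose that $p_x$ and $\Delta_x$ are positive at $x\pm\delta$. Then*

$$P\{x\text{ is not a }\delta\text{-peak of }F_n\text{ on }[0,1]\}\le\sum_{z=x\pm\delta}\frac{p_x(z)}{n\,\Delta_x(z)^2}.$$

**Proof:** We try the line with slope $f(x)$, on one side at a time. Let either $z=x+\delta$ and $T=[z,1]$, or $z=x-\delta$ and $T=[0,z]$. For $y\in T$, let $N(y)=n|F_n(y)-F_n(x)|$ be the number of observations between $x$ and $y$, and put

$$R(y)=\frac{N(y)}{np_x(y)}=\frac{F_n(y)-F_n(x)}{F(y)-F(x)}.$$

Suppose that $y'\in T$ is closer to $x$ than $y$ is. Given the values of $N$ at $y$ and beyond, $N(y')$ is binomial with parameters $N(y)$ and $p_x(y')/p_x(y)$. Thus $R(y)$ is a martingale with mean one as $y$ moves towards $z$.

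Doob's inequality states that $P\{\max_{j\le m}|M_j|>\epsilon\}\le EM_m^2/\epsilon^2$ for a square integrable martingale $M_1,\dots,M_m$. Applying it on finite subsets of $T$, and using the right-continuity of $R$, we obtain

$$P\Bigl\{\sup_T|R-1|>\epsilon\Bigr\}\le\frac{\operatorname{Var}R(z)}{\epsilon^2}\le\frac1{np_x(z)\epsilon^2}. \tag{3.4}$$

Now suppose that the line fails at some $y\in T$, that is, $F_n(y)-F_n(x)>f(x)(y-x)$. Subtract $F(y)-F(x)$ from both sides and divide by $p_x(y)$. With $\sigma(y)=(F(y)-F(x))/(y-x)>0$, this gives

$$|R(y)-1|>\frac{\Delta_x(y)}{p_x(y)}=\left|\frac{f(x)}{\sigma(y)}-1\right|\ge\left|\frac{f(x)}{\sigma(z)}-1\right|=\frac{\Delta_x(z)}{p_x(z)}.$$

The second inequality holds because, $F$ being concave, $\sigma(z)$ lies between $f(x)$ and $\sigma(y)$. Take $\epsilon=\Delta_x(z)/p_x(z)$ in (3.4) and add the bounds for the two sides. ■

## 4 Process convergence

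With the constants from (3.1), let

$$\zeta_{nt}(s)=c_1(t)A_n\bigl(t+c_2(t)sn^{-1/3}\bigr) \tag{4.1}$$

when the argument of $A_n$ lies in $(0,1)$, and let $\zeta_{nt}(s)=0$ otherwise. The hypotheses of Kulikov and Lopuhaä imply (A$_t$) at every $t\in(0,1)$, so the following statement contains their theorem.

**Theorem 4.1** *Let $f$ be a nonincreasing density on $[0,1]$ that is differentiable at $t\in(0,1)$, with $f'(t)<0$. Then $\zeta_{nt}$ converges in distribution to $\zeta$ in $D(\mathbb R)$.*

**Proof:** Almost surely $W(v)/v\to0$ as $|v|\to\infty$. Hence $Z$ is bounded above, $\zeta$ is finite and continuous, and

$$\eta(d)=P\{Z(v)>0\text{ for some }|v|\ge d\}\to0\qquad\text{as }d\to\infty.$$

When the limit has continuous paths, convergence in $D(\mathbb R)$ is equivalent to convergence in $D[-k,k]$ for every $k$ (the two-sided form of Theorem V.23 in POLLARD (1984)). So fix $k$, take $d\ge k$, and put $J=[-3d,3d]$.

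First consider the sample. Let $\delta=da$, $x=t\pm2\delta$ and $z=x\pm\delta$, with any of the four choices of signs. By (A$_t$), we have $f(u)=f(t)+f'(t)(u-t)+o(\delta)$ uniformly for $|u-t|\le3\delta$. Together with (3.2), this gives

$$p_x(z)\sim f(t)\delta=\frac{nd}{b^2},\qquad \Delta_x(z)=\int_x^z\bigl(f(x)-f(u)\bigr)\,du\sim\frac{|f'(t)|\delta^2}{2}=\frac{d^2}{b}.$$

Each of the four terms $p_x(z)/(n\Delta_x(z)^2)$ therefore tends to $d^{-3}$. By Lemma 3.2 and properties 1 and 3 of Lemma 2.1,

$$\limsup_{n\to\infty}P\{\zeta_{nt}\ne\mathrm D_JH_n\text{ somewhere on }[-k,k]\}\le4d^{-3}. \tag{4.2}$$

Next consider the limit. For any fixed $x$, the process

$$v\mapsto Z(x+v)-Z(x)+2xv=W(x+v)-W(x)-v^2$$

has the law of $Z$. So the line with slope $-2x$ makes $x$ a $d$-peak of $Z$ on $\mathbb R$, except with probability $\eta(d)$. Taking $x=\pm2d$ and using property 3, we get

$$P\{\zeta\ne\mathrm D_JZ\text{ somewhere on }[-k,k]\}\le2\eta(d). \tag{4.3}$$

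Finally, $h\mapsto\mathrm D_Jh$ is a continuous map from $D(J)$ to $D[-k,k]$, by property 2. It is measurable, because for cadlag functions a fixed countable family of chords suffices in (2.1). By Lemma 3.1 and property 1, $\mathrm D_JH_n$ converges in distribution to $\mathrm D_JZ$ in $D[-k,k]$. For every bounded, continuous and measurable $g:D[-k,k]\to\mathbb R$, the bounds (4.2) and (4.3) now yield

$$\limsup_{n\to\infty}\bigl|Eg(\zeta_{nt})-Eg(\zeta)\bigr|\le2\sup|g|\,\bigl(4d^{-3}+2\eta(d)\bigr).$$

Letting $d\to\infty$ completes the proof. ■
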